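# Quadratic Variation Is the Price of Uncoordinated Updates in Asynchronous Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dual decomposition with a non-differentiable dual function. Each edge of the network chooses its own stepsizes and is activated with a probability that may depend on time and on the past. Call the product of probability and stepsize the gain of the edge. We show that the cost of this lack of coordination is the quadratic variation $V$ of the logarithms of the relative gains. After $K$ steps with gains of order $\alpha$, the last dual iterate has error at most $R^2/(\alpha K)+\alpha G^2(1+V)$, with high probability and up to logarithmic factors. Here $G$ bounds the stochastic supergradients and $R$ is the radius of the initial level set. Averaging recovers a primal solution. Conversely, for every deterministic sequence of probabilities bounded away from zero, the term $\alpha G^2(1+V)$ is attained up to a logarithm by some problem and some common stepsizes not exceeding $\alpha$. Probabilities that oscillate with amplitude $\omega$ and half-period $w$ cause a worst-case error of order $GR\omega/\sqrt w$ that no constant stepsize removes. We also obtain almost sure rates for local clocks with unrelated stepsizes, and show that frequent updates alone do not guarantee convergence.

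## I. INTRODUCTION

The theory of asynchronous dual methods divides according to whether the dual function is differentiable. When it has a Lipschitz gradient, a short step in any block makes progress, and the order of the updates matters little. This underlies the classical results in [2], the dual method of [3], and the treatment of general block rules in [4]. Without differentiability, a step in one block can make the dual value worse. The known rates for block subgradient methods [5]–[7] therefore sample the blocks from a fixed distribution.

Lin, Shames and Nešić [1] asked what happens when the sampling probabilities vary with time and every edge runs its own stepsize sequence. They state an almost sure convergence theorem that only asks each edge to update with positive frequency. Their rates need fixed probabilities and a global stepsize. They leave open both rates under weaker communication assumptions and constant stepsizes.

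*a) The Main Contributions:* First, we bound the error of their algorithm for arbitrary history-dependent positive probabilities and stepsizes (Theorem 1). The bound concerns the last iterate, does not depend on the dimension, and includes primal recovery. Changes in the gains enter only through their realized quadratic variation. The dual estimates hold equally for the stochastic subgradient method with any predictable positive definite preconditioner.

Second, we prove that quadratic variation is the right quantity. For each deterministic sequence of probabilities, it determines up to logarithms how far the algorithm can be driven from optimality (Theorem 2). For square-wave probabilities we find the worst-case error of every constant stepsize, again up to logarithms (Corollary 2).

Third, we obtain almost sure rates for local clocks without assuming bounded iterates, square-summable stepsizes or a common time scale (Corollary 1). Some condition beyond positive frequency is necessary: Section VI gives counterexamples to Theorem 1 and Corollary 1 of [1] as stated.

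*b) Comparison to the Literature:* Time-varying gains amount to a variable metric. Existing analyses charge for the *total* variation of the metric, through summable increments [8], telescoping sums [9], or explicit error terms [10]. For comparable gains and iterates confined to a set of diameter $R$, the telescoping argument gives the averaged iterate an error of order $GR\sqrt{(1+\mathrm{TV})/K}$. We obtain $GR\sqrt{(1+V)/K}$ up to logarithms, for the last iterate and without confinement. If the gains fluctuate like a random walk with steps $K^{-1/2}$, this improves $K^{-1/4}$ to the synchronous order $K^{-1/2}$. To our knowledge, neither the upper nor the lower bound in terms of $V$ was known.

Asynchronous stochastic approximation [11], [12] studies limiting dynamics and does not give such rates. Adaptive asynchronous preconditioning for gradient methods is treated in [13]. It is known from [14] that a preconditioner correlated with the current gradient can destroy convergence. In our lower bound the gains are fixed in advance.

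We borrow several tools: Young's estimate for Stieltjes sums [15], the comparison of suffix averages due to Shamir and Zhang [16], and primal averaging [17]. The absorption of a martingale by the quantity being estimated, and the use of a fresh coordinate at every step of a lower bound, both appear in [18]. The mechanism behind our lower bound is that of a ratchet [19].

## II. NOTATION AND BASIC DEFINITIONS

We write $|\cdot|$ for the Euclidean and operator norms, and $|\lambda|_S$ for the distance from $\lambda$ to a set $S$. A subscript in parentheses selects a block of a vector. Logarithms are natural.

For positive definite $P$ and $P'$, the Thompson distance $d(P,P')$ is the least $d\ge0$ such that $e^{-d}P\preceq P'\preceq e^dP$. For diagonal matrices it equals $\max_i|\log (P'_{ii}/P_{ii})|$.

The *quadratic variation* of a finite sequence $(y_k)$ in a metric space is
$$\mathrm{QV}(y)=\max_{k_0<k_1<\dots<k_r}\ \sum_{j=1}^r \operatorname{dist}(y_{k_{j-1}},y_{k_j})^2 .$$
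The maximum runs over all subsequences, so $\mathrm{QV}$ is the square of the 2-variation. It is zero for a sequence with one term.

## III. PROBLEM FORMULATION

Following [1], a network of $N$ agents and $M$ edges has to solve
$$\min_{x\in\mathcal X}\ F(x)=\sum_{j=1}^N F_j(x_{(j)})\quad\text{s.t.}\quad \mathbf Ex=0, \tag{1}$$
where $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. The block $(\mathbf Ex)_{(i)}$ is the difference between the two copies of the variables shared along edge $i$. Let
$$\mathcal L(x,\lambda)=F(x)+\langle\lambda,\mathbf Ex\rangle,\qquad Q(\lambda)=\min_{x\in\mathcal X}\mathcal L(x,\lambda).$$
This minimization separates over the agents.

**Assumption 1.** Each $\mathcal X_j$ is non-empty, compact and convex, and $F_j$ is convex and continuous on it. Moreover, $Q(\lambda)\to-\infty$ as $|\lambda|\to\infty$. ∎

The set $\Lambda_{\rm opt}$ of maximizers of $Q$ is then non-empty and compact. By the minimax theorem, the maximum $Q^*$ equals the optimal cost $F^*$ of (1). Define the dual gap and the level-set radius by
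$$h(\lambda)=Q^*-Q(\lambda),\qquad \mathcal R(u)=\max\{|\lambda|_{\Lambda_{\rm opt}}:h(\lambda)\le u\}.$$
The function $h$ is convex. Moving a point towards its projection on $\Lambda_{\rm opt}$ shows that
$$\mathcal R(su)\le s\,\mathcal R(u)\qquad(s\ge1). \tag{2}$$

**Remark 1.** Let $h$ be a finite, convex, radially unbounded function with minimum $0$. Suppose its conjugate $h^\ast$ has compact domain and is continuous on it. This holds for norms, and for Lipschitz piecewise linear-quadratic functions, whose conjugates are again piecewise linear-quadratic [20, Theorem 11.14]. Then $h$ is the dual gap of a problem on a star: give the centre the cost $h^\ast(-x)$ and fix the variables of the leaves at $0$. We specify all examples in this way. ∎

## IV. THE ASYNCHRONOUS BLOCK COORDINATE SUBGRADIENT ALGORITHM

**Algorithm 1** ([1], with inexact local solutions allowed). For $k=0,1,\dots$:

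1. *Primal update.* The agents find $x_k\in\mathcal X$ with $\mathcal L(x_k,\lambda_k)\le Q(\lambda_k)+\varepsilon_k$.
2. *Dual update.* Each edge $i$ sets
$$\lambda_{(i),k+1}=\lambda_{(i),k}+\alpha_{i,k}\,v_{i,k+1}\big((\mathbf Ex_k)_{(i)}+e_{(i),k+1}\big).$$

Here $\alpha_{i,k}>0$ is a local stepsize, $v_{i,k+1}\in\{0,1\}$ indicates activation, and $e_{k+1}$ is an error. All variables with time index $k$ are measurable with respect to the history $\mathcal F_k$. Any set of edges may be active together. Put
$$p_{i,k}=\mathbb P(v_{i,k+1}=1\mid\mathcal F_k),\qquad \hat g_{(i),k}=-\frac{v_{i,k+1}}{p_{i,k}}\big((\mathbf Ex_k)_{(i)}+e_{(i),k+1}\big).$$

**Assumption 2.** Almost surely, $p_{i,k}>0$, $\mathbb E[v_{i,k+1}e_{(i),k+1}\mid\mathcal F_k]=0$ and $|\hat g_k|\le G$. Also $|\mathbf Ex|\le G$ on $\mathcal X$. ∎

Such a $G$ exists when the errors are bounded and the probabilities are bounded away from zero. The agents need not know the probabilities.

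The *gain* of edge $i$ is $p_{i,k}\alpha_{i,k}$. With $\Theta_k=\operatorname{diag}(p_{i,k}\alpha_{i,k}I)$ and $g_k=-\mathbf Ex_k$, the algorithm reads
$$\lambda_{k+1}=\lambda_k-\Theta_k\hat g_k,\qquad \mathbb E[\hat g_k\mid\mathcal F_k]=g_k. \tag{3}$$
The function $h$ is $G$-Lipschitz. Write $h_k=h(\lambda_k)$. Since $Q(y)\le\mathcal L(x_k,y)$,
$$h_k-h(y)\le\langle g_k,\lambda_k-y\rangle+\varepsilon_k\qquad\text{for all }y. \tag{4}$$

For the analysis, choose positive $\mathcal F_k$-measurable weights $\tau_k$ and set
$$P_k=\tau_k\Theta_k^{-1},\qquad t_{kl}=\sum_{m=k}^{l-1}\tau_m .$$
Two choices are useful. With $\tau_k=|\Theta_k|$, the matrix $P_k$ depends only on the ratios of the gains. With constant $\tau_k$, the primal average below is the ordinary average.

Fix $\theta>0$. A window $[a,b]$ with integers $a<b$ is *admissible* if
$$|\Theta_k|\le\tau_k\le\theta\quad\text{and}\quad\varepsilon_k\le\theta G^2\qquad(a\le k<b).$$
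For such a window define the random quantities
$$V=\mathrm{QV}(P_a,\dots,P_{b-1}),\qquad \kappa=\max_{a\le k<b}|P_k|,\qquad T=t_{ab}/\kappa,\qquad R=\mathcal R(h_a),$$
where $V$ is computed in the Thompson distance. If $\tau_k\equiv\theta$, then $T$ is $b-a$ times the smallest gain in the window.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $K\ge1$ and $\rho\in(0,1)$, and put $L=\log(8K^3/\rho)$. There is an absolute constant $C$ such that, with probability at least $1-\rho$, every admissible window $[a,b]\subseteq[0,K]$ has the following properties, where
$$\Xi=CL^7\,\theta G^2(1+V).$$

(i) $h_l\le h_k+\Xi$ whenever $a\le k\le l\le b$.

(ii) $h_b\le CL\,R^2/T+\Xi$.

(iii) Let $\bar x=t_{ab}^{-1}\sum_{k=a}^{b-1}\tau_kx_k$ and $S=h_a+\Xi$. Then
$$|\mathbf E\bar x|\le4\sqrt{S/T},\qquad F(\bar x)-F^*\le S+4\sqrt{S/T}\,\max_{a\le k<b}|\lambda_k|.\qquad∎$$

**Remark 2.** Suppose the gains lie in $[\theta/\kappa,\theta]$, and take $\tau_k\equiv\theta$. Up to logarithms, the error after $K$ steps is at most
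$$\frac{\kappa R^2}{\theta K}+\theta G^2(1+V).$$
Balancing the two terms gives $GR\sqrt{\kappa(1+V)/K}$. Now apply (ii) to the first half of the run and (iii) to the second. The average over the second half has infeasibility at most $\kappa R/(\theta K)+G\sqrt{\kappa(1+V)/K}$, up to logarithms. ∎

**Remark 3.** Parts (i) and (ii) use only (3), (4) and the bounds on $h$ and $\hat g_k$. They therefore hold for any $\mathcal F_k$-measurable positive definite $\Theta_k$. Local solutions computed from prices of bounded age are also covered. In that case $\varepsilon_k$ is of the order of the delay times the largest recent stepsize, and it suffices to enlarge $\theta$. ∎

We first outline the proof. When the metric moves, the usual distance identity acquires a Stieltjes sum of the iterates against the metric. Bounding this sum term by term produces the total variation. However, the iterates are $\frac12$-Hölder in the time $t_{kl}$, with a constant controlled by the decrease of $h$. Young's estimate then needs only the quadratic variation of the metric, at the cost of a logarithm. The Hölder bound itself depends on the Stieltjes sum, and the two estimates close on windows where $V$ is small.

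Set
$$\delta=\theta G^2,\qquad \epsilon=\frac1{72L^2},\qquad \Delta=576L^3\delta,\qquad \zeta_k=g_k-\hat g_k .$$
Note that $L\ge2+2\log K$ and $|\zeta_k|\le2G$. The next two results are proved in the Appendix.

**Lemma 1.** Let $y_{km}$, $0\le k\le m<K$, be $\mathcal F_m$-measurable vectors. With probability at least $1-\rho/8$,
$$\sum_{m=k}^{l-1}\tau_m\langle\zeta_m,y_{km}\rangle\le\epsilon L\max_{k\le m<l}|y_{km}|^2+\frac{\delta t_{kl}}\epsilon \tag{5}$$
for every admissible $[k,l]\subseteq[0,K]$ such that $\max_{k\le m<l}|y_{km}|\le2Gt_{kl}$. ∎

Let $\mathcal A$ be the event that this conclusion holds for both families
$$y_{km}=\lambda_m-\lambda_k\qquad\text{and}\qquad y_{km}=\sum_{j=k}^{m-1}\tau_j\zeta_j .$$
Both satisfy the size condition on admissible windows, and $\mathbb P(\mathcal A)\ge1-\rho$.

Call an admissible window *calm* if its quadratic variation $V$ is at most $\epsilon^2$. Subwindows of calm windows are calm.

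**Proposition 1.** On $\mathcal A$, every calm window $[a,b]\subseteq[0,K]$ satisfies $D:=h_a-h_b+\Delta\ge0$. Moreover, for all $y$,
$$\frac1{t_{ab}}\sum_{m=a}^{b-1}\tau_m\langle g_m,\lambda_m-y\rangle+\delta\ \le\ D+4|\lambda_a-y|\sqrt{\frac{|P_a|\,D}{t_{ab}}}. \tag{6}$$
∎

*Proof of Theorem 1:* Work on $\mathcal A$. Put $t=t_{ab}$ and $n=\lceil16L\rceil$.

Split $[a,b]$ from left to right into calm windows that are as long as possible. If $[k,l]$ is one of them and $l<b$, then $\mathrm{QV}(P_k,\dots,P_l)>\epsilon^2$. These index ranges overlap only at their ends, so there are at most $1+V/\epsilon^2$ windows. For $i=1,\dots,n-1$, also cut at the first $k$ with $t_{ak}\ge it/n$.

This gives calm windows $[a_j,a_{j+1}]$, $0\le j<J$, with $J\le n+V/\epsilon^2$. Their durations $t_j=t_{a_ja_{j+1}}$ are at most $t/n+\theta$. Let $D_j$ be the quantity $D$ of window $j$. Put $\Xi_0=(n+V/\epsilon^2)\Delta$, and take $C$ large enough that $2\Xi_0\le\Xi$.

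(i) The partition cuts $[k,l]$ into at most $J$ calm windows. Across each of them, $h$ rises by at most $\Delta$. Hence $h_l\le h_k+\Xi_0$.

(ii) For $a_j\le m<a_{j+1}$, Proposition 1 on $[m,a_{j+1}]$ gives $h_m\ge h_{a_{j+1}}-\Delta=h_{a_j}-D_j$. Let $d_j=|\lambda_{a_j}|_{\Lambda_{\rm opt}}$. Apply (4) and (6) with $y$ the projection of $\lambda_{a_j}$ on $\Lambda_{\rm opt}$. This yields $h_{a_j}\le2D_j+4d_j\sqrt{\kappa D_j/t_j}$. Consequently, whenever $h_{a_j}>0$,
$$D_j\ge\min\Big\{\frac{h_{a_j}}4,\ \frac{t_j\,h_{a_j}^2}{64\,\kappa\, d_j^2}\Big\}. \tag{7}$$

Suppose, for a contradiction, that
$$h_b>2\Xi_0\qquad\text{and}\qquad h_b>64nR^2/T. \tag{8}$$
By the proof of (i), $\Xi_0<h_k\le2h_a\le2GR$ throughout the window. So $R>0$, and (2) gives $d_j\le2R$. Multiply the two inequalities in (8) and use $\Xi_0\ge\delta$ and $T\le t$:
$$h_b^2>128\,G^2R^2\,n\theta/t. \tag{9}$$
Since $h_b\le2GR$, we get $t>n\theta$, and therefore $t_j\le2t/n$.

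Let $u_j=h_{a_j}+(J-j)\Delta$. Then $u_j-u_{j+1}=D_j$ and $h_b=u_J\le u_j\le2h_{a_j}$. By (7) and (8),
$$u_j-u_{j+1}\ge\min\Big\{\frac{u_j}8,\ \frac{t_ju_j^2}{1024\,\kappa R^2}\Big\}\ge\frac{nt_j}{16t}\,u_j .$$
Thus $h_b\le u_0e^{-n/16}\le2GRe^{-L}<GR/\sqrt K$. This contradicts (9), because $t\le K\theta$. Hence (8) fails, and (ii) follows.

(iii) For every $y$ we have $\mathcal L(x_m,y)-F^*\le\langle g_m,\lambda_m-y\rangle+\delta$. Also $\sum_jD_j=h_a-h_b+J\Delta\le S$. Average (6) over the calm windows with weights $t_j/t$. Convexity and the Cauchy–Schwarz inequality give
$$F(\bar x)-F^*+\langle y,\mathbf E\bar x\rangle\le S+4\sqrt{S/T}\max_{a\le k<b}|\lambda_k-y| .$$
Taking $y=0$ bounds the cost. Letting $y$ tend to infinity in the direction of $\mathbf E\bar x$ bounds the infeasibility. ∎

We turn to the converse, for which the probabilities need not react to the algorithm.

**Assumption 3.** The network is a star with $M\ge2$ edges. The $p_{i,k}$ are deterministic numbers in $[\underline p,1]$, where $\underline p>0$. The local problems are solved exactly. ∎

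An *instance* consists of a problem, an initial point and an error process that satisfy Assumptions 1 and 2 with the given $G$.

Let $r_k=(p_{1,k}-p_{2,k})/(p_{1,k}+p_{2,k})$. For an integer $w$ with $1\le w\le K/2$, measure the oscillation of $r$ at scale $w$ by
$$H_j=\sum_{k=2jw}^{2jw+w-1}(r_k-r_{k+w}),\qquad H=\sum_{j=0}^{\lfloor K/(2w)\rfloor-1}|H_j| .$$

**Proposition 2.** Let Assumption 3 hold, and let all edges use the same constant stepsize $\alpha$. There is an instance with $\lambda_0\in\Lambda_{\rm opt}$ and
$$\mathbb E h_K\ge c\,\alpha G^2\Big(1+\frac{H^2}{wK}\Big),$$
where $c>0$ depends only on $\underline p$. Its dual function is differentiable at every iterate, so no ties have to be broken. ∎

The proof is in the Appendix. It leads to a two-sided estimate for each individual sequence of probabilities.

**Theorem 2.** Let Assumption 3 hold and let $K\ge2$. Let $V$ be the quadratic variation of the matrices $\operatorname{diag}_i(\max_jp_{j,k}/p_{i,k})$, $0\le k<K$. Let $W$ be the supremum of $\mathbb Eh_K$ over instances with $\lambda_0\in\Lambda_{\rm opt}$ and over deterministic common stepsizes $\alpha_k\in[0,\alpha]$. Then
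$$\frac{c}{\log K}\ \le\ \frac{W}{\alpha G^2(1+V)}\ \le\ C'\log^7K,$$
where $C'$ is absolute and $c>0$ depends only on $\underline p$ and $M$. ∎

*Proof:* Instants with $\alpha_k=0$ can be deleted, and this does not increase $V$. For the upper bound, apply Theorem 1(i) with $\tau_k=|\Theta_k|$, $\theta=\alpha$ and $\rho=1/K$. On the exceptional event, use $h_K\le K\alpha G^2$.

For the lower bound, note that the distance between the matrices at two instants is at most the largest change in any $\log(p_{i,\cdot}/p_{j,\cdot})$. After relabelling the edges, we may therefore assume $\mathrm{QV}(\log(p_{1,\cdot}/p_{2,\cdot}))\ge V/M^2$. Since $r_k=\tanh(\frac12\log(p_{1,k}/p_{2,k}))$ and the logarithm is bounded, $\mathrm{QV}(r)\ge c_1V$ for some $c_1=c_1(\underline p,M)>0$.

Take a subsequence attaining $\mathrm{QV}(r)$, with at least two terms. Either its odd or its even increments carry at least half of the sum. These increments belong to disjoint, non-interlaced pairs of instants. Sort their absolute values as $s_1\ge s_2\ge\cdots$. Because $\sum_is_i^2\le(1+\log K)\max_i is_i^2$, some $i$ satisfies
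$$is_i^2\ge\frac{c_1V}{2(1+\log K)} .$$
Set $\alpha_k=\alpha$ at the $2i$ instants of the $i$ largest pairs, and $\alpha_k=0$ elsewhere. Apply Proposition 2 to these instants, with horizon $2i$ and $w=1$. There $H\ge is_i$, so $H^2/(2i)\ge is_i^2/2$. ∎

## V. ADDITIONAL RESULTS

### A. Local Clocks

Let $\gamma_{i,k}$ count the updates of edge $i$ up to time $k$. Suppose each edge uses
$$\alpha_{i,k}=c_i(1+\gamma_{i,k})^{-q_i},\qquad c_i>0,\quad 0<q_i<1 .$$
Put $q_-=\min_iq_i$ and $q_+=\max_iq_i$.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\varepsilon_k=0$ and $p_{i,k}\ge\underline p>0$. Suppose that for some $\nu>q_+-q_-$ and some almost surely finite $Z$,
$$\mathrm{QV}\big(\operatorname{diag}_i(p_{i,k}):a\le k<b\big)\le Z\big(1+(b-a)a^{-\nu}\big)\qquad(1\le a<b\le2a).$$
Then, almost surely, the dual iterates are bounded and
$$Q^*-Q(\lambda_k)=O(k^{-\varpi}\log^7k),\qquad \varpi=\min\Big\{q_-,\ 1-q_+,\ \frac{\nu-q_++q_-}2\Big\}.\qquad∎$$

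*Proof:* The strong law for martingales gives $\liminf_k\gamma_{i,k}/k\ge\underline p$. Hence there are deterministic $c',c''>0$ such that, almost surely for all large $K$, the gains on $[K/4,K]$ lie between $c'K^{-q_+}$ and $c''K^{-q_-}$.

For each power of two $K$, apply Theorem 1 with $\tau_k=\theta=c''K^{-q_-}$ and $\rho=1/K$. By the Borel–Cantelli lemma, the corresponding event $\mathcal A$ occurs for all large such $K$.

Given a large $b$, choose this $K$ so that $K/2<b\le K$, and let $a=b-\lfloor K^{q_++\varpi}/8\rfloor$. On $[a,b]$ each $\log\alpha_{i,k}$ is monotone and changes by $O(1)$. So $V=O(1+(b-a)K^{-\nu})$, and the definition of $\varpi$ gives
$$\Xi=O(K^{-\varpi}\log^7K),\qquad 1/T=O(K^{-\varpi}). \tag{10}$$

If $h_k\ge1$ throughout $[a,b]$, then $d_j\le\mathcal R(1)h_{a_j}$ by (2). Summing (7) gives
$$h_a-h_b+\Xi\ge\min\Big\{\frac14,\ \frac T{64\,\mathcal R(1)^2}\Big\},$$
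so $h_b\le h_a$ for large $b$. Otherwise Theorem 1(i) gives $h_b\le1+\Xi\le2$. By induction on $b$, the gaps are bounded, and so are the iterates. Theorem 1(ii) and (10) now give the rate. ∎

With fixed probabilities, the exponent is $\min\{q_-,1-q_+\}$, however different the $q_i$ are. With a common exponent $q$, any $\nu>0$ ensures convergence, and the probabilities need not have limits.

### B. Constant Stepsizes

Consider two edges with
$$p_{1,k}=\tfrac12\big(1+\omega(-1)^{\lfloor k/w\rfloor}\big),\qquad p_{2,k}=1-p_{1,k},\qquad 0<\omega\le\tfrac12 .$$
Let $K$ be a multiple of $2w$, and let both edges use the constant stepsize $\alpha$. Given $R>0$, let $\mathcal E(\alpha)$ be the supremum of $\mathbb Eh_K$ over instances with exact local solutions and $\mathcal R(h_0)\le R$.

**Corollary 2.** The ratio of $\mathcal E(\alpha)$ to
$$\min\Big\{GR,\ \frac{R^2}{\alpha K}\Big\}+\alpha G^2\Big(1+\frac{\omega^2K}w\Big)$$
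lies between $c$ and $C'\log^7K$, for absolute constants $c,C'>0$. Within factors of the same orders, $\inf_\alpha\mathcal E(\alpha)$ equals
$$GR\Big(\frac1{\sqrt K}+\frac\omega{\sqrt w}\Big).\qquad∎$$

*Proof:* With $\tau_k=|\Theta_k|$ we have $V=O(\omega^2K/w)$ and $T\ge\alpha K/6$. The upper bound follows from Theorem 1(i) and (ii) with $\theta=\alpha$ and $\rho=1/K$. The exceptional event contributes at most $GR/K+\alpha G^2$, which is absorbed in the stated expression.

Here $H=\omega K$, so Proposition 2 supplies the second term of the lower bound. For the first term, take $h(\lambda)=s|\lambda|$, $|\lambda_0|=R$ and $e=0$, with $s=\min\{G/4,R/(2\alpha K)\}$. The iterate travels at most $R/2$, so $h_K\ge sR/2$. Minimizing over $\alpha$ gives the last assertion. ∎

**Remark 4.** The power two is critical. For $s>2$, the choice $w=1$ and $\omega=\frac12K^{-1/s}$ has bounded $s$-variation, yet it forces an error of order $K^{-1/s}$.

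In the other direction, suppose the logarithm of each gain is a martingale with increments bounded by $K^{-1/2}$, and take $\tau_k$ constant. Azuma's inequality over all pairs of instants gives $V\le2\log(2MK^2/\rho)$ with probability at least $1-\rho$. The rate $K^{-1/2}$ then survives up to logarithms, although the total variation can be $\sqrt K$. ∎

## VI. AN EXAMPLE

Theorem 1 does not cover round robin, where some $p_{i,k}$ vanish. We show that the algorithm can fail there. Take two scalar edges and
$$h(\lambda)=\max\{2\lambda_{(1)}-\lambda_{(2)},\ \ 2\lambda_{(2)}-\lambda_{(1)},\ \ -\lambda_{(1)}-\lambda_{(2)}\}.$$
Activate edge 1 at even $k$ and edge 2 at odd $k$, without errors. The active edge uses the stepsize $\frac1{k+1}+\frac1{k+2}$, which is a decreasing function of its own update count. Assumptions 1–4 of [1] hold, and $\mathcal X$ is compact.

Start at $\lambda_0=(0,1)$. By induction, the prices are non-negative and
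$$\lambda_{(2),k}-\lambda_{(1),k}=\frac{(-1)^k}{k+1}.$$
Indeed, the active edge always holds the smaller price, so its partial derivative is $-1$. It raises that price past the other one. Both prices tend to $+\infty$, and $Q(\lambda_k)\to-\infty$. This contradicts [1, Corollary 1].

Bounded iterates do not restore convergence. Take $h=\max\{\lambda_{(1)},\lambda_{(2)},-\lambda_{(1)}-\lambda_{(2)}\}$ and $\lambda_0=(1,1)$. Both $(1,0)$ and $(0,1)$ are subgradients at this point. If the local solution gives the one that vanishes on the active edge, the iterate never moves. This is the familiar stalling of coordinate methods [21], and it contradicts [1, Theorem 1].

The proof in [1] breaks down in its Proposition 3. The limit of a product of two weakly convergent sequences, the activations and the subgradients, is taken there to be the product of their limits.

## VII. CONCLUSION AND FUTURE WORK

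Up to logarithms, the worst-case cost of uncoordinated stepsizes and probabilities in non-smooth dual decomposition is the quadratic variation of the relative gains. This gives dual and primal rates for history-dependent activations. It also shows that persistent oscillation limits the accuracy attainable with constant stepsizes.

We have not optimized the powers of the logarithm, and we require bounded errors. The instance in Proposition 2 depends on the horizon and the stepsize. The lower bounds apply to Algorithm 1, and do not apply to methods that exchange further information. The exact logarithmic factors and the case of errors with only finite variance remain open.

## APPENDIX

### A. A Background Lemma

The following is the endpoint case of Young's estimate [15]. We include his argument.

**Lemma 2.** Let $B_k,\dots,B_{l-1}$ and $Z_k,\dots,Z_l$ lie in normed spaces, with a bilinear product satisfying $\|B\cdot Z\|\le\|B\|\,\|Z\|$. Then
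$$\Big\|\sum_{m=k}^{l-1}B_m\cdot(Z_{m+1}-Z_m)-B_k\cdot(Z_l-Z_k)\Big\|\le\big(1+\log(l-k)\big)\sqrt{\mathrm{QV}(B)\,\mathrm{QV}(Z)}.\qquad∎$$

*Proof:* To a partition $k=k_0<\dots<k_{r+1}=l$ associate the sum $\sum_{j=0}^rB_{k_j}\cdot(Z_{k_{j+1}}-Z_{k_j})$. Removing the interior point $k_j$ subtracts $(B_{k_j}-B_{k_{j-1}})\cdot(Z_{k_{j+1}}-Z_{k_j})$ from it. By the Cauchy–Schwarz inequality, one of these $r$ terms has norm at most $\sqrt{\mathrm{QV}(B)\,\mathrm{QV}(Z)}/r$. Start from the finest partition and remove such points one at a time. ∎

### B. Proof of Lemma 1

Let $X_{kl}$ be the left side of (5), and let $Y_{kl}=G^2\sum_{m=k}^{l-1}\tau_m^2|y_{km}|^2$. We have $|\langle\hat g_m,y_{km}\rangle|\le G|y_{km}|$. Hoeffding's lemma therefore gives $\mathbb E\exp(\nu X_{kl}-\nu^2Y_{kl}/2)\le1$ for each fixed $\nu>0$. By Markov's inequality,
$$X_{kl}\le\nu Y_{kl}/2+L/\nu \tag{11}$$
except with probability $e^{-L}$.

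Require (11) for all $k<l\le K$ and all $\nu=2\epsilon L/(\delta j\theta)$ with $1\le j\le K$. The total failure probability is at most $K^3e^{-L}=\rho/8$.

Now let $[k,l]$ be as in the lemma. If $t_{kl}<\theta$, then $X_{kl}\le4G^2t_{kl}^2\le4\delta t_{kl}$, which implies (5). Otherwise take $j=\lceil t_{kl}/\theta\rceil$, so that $t_{kl}\le j\theta\le2t_{kl}$. Since $Y_{kl}\le\delta t_{kl}\max_m|y_{km}|^2$, inequality (11) implies (5). ∎

### C. Proof of Proposition 1

Admissibility gives $P_m\succeq I$. Put
$$\|z\|=|P_a^{1/2}z|\ge|z|,\qquad B_m=P_a^{-1/2}P_mP_a^{-1/2}.$$
On a calm window, $e^{-\epsilon}I\preceq B_m\preceq e^\epsilon I$. With $d=d(P_m,P_{m'})\le\epsilon$, we have $|B_m-B_{m'}|\le e^\epsilon(e^d-1)\le2d$. Hence $\mathrm{QV}(B)\le4\epsilon^2$ in the operator norm. Define
$$A=\max_{a\le k<l\le b}\frac{\|\lambda_l-\lambda_k\|^2}{t_{kl}},\qquad U=3\epsilon LA+\frac{2\delta}\epsilon .$$
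Then $LU=A/24+144L^3\delta$.

*Step 1: the distance inequality.* Fix $a\le k<l\le b$, and let $z_m=P_a^{1/2}(\lambda_m-\lambda_k)$ for $k\le m\le l$. By the definition of $A$,
$$|z_m|^2\le At_{kl},\qquad \mathrm{QV}(z)\le At_{kl}.$$
The nuclear norm of $zz^\top-z'z'^\top$ is at most $(|z|+|z'|)|z-z'|$. So $Z_m=z_mz_m^\top$ satisfies $\mathrm{QV}(Z)\le4A^2t_{kl}^2$ in that norm.

By (3), $P_m(\lambda_{m+1}-\lambda_m)=-\tau_m\hat g_m$. Therefore
$$\operatorname{tr}\big(B_m(Z_{m+1}-Z_m)\big)=-2\tau_m\langle\hat g_m,\lambda_m-\lambda_k\rangle+\tau_m\langle\hat g_m,\Theta_m\hat g_m\rangle .$$
The last term is at most $\tau_m\delta$. By Lemma 2 with the trace pairing, the sum of the left side over $k\le m<l$ is at least $\frac12|z_l|^2-4\epsilon LAt_{kl}$. Using (5) to replace $\hat g_m$ by $g_m$, we obtain
$$\sum_{m=k}^{l-1}\tau_m\langle g_m,\lambda_m-\lambda_k\rangle+\tfrac14\|\lambda_l-\lambda_k\|^2\le\Big(3\epsilon LA+\frac\delta2+\frac\delta\epsilon\Big)t_{kl}\le(U-\delta)t_{kl}. \tag{12}$$
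Together with (4), this gives
$$\sum_{m=k}^{l-1}\tau_m(h_m-h_k)+\tfrac14\|\lambda_l-\lambda_k\|^2\le Ut_{kl}. \tag{13}$$

*Step 2: the gap cannot rise much.* We claim that
$$h_l\le h_k+LU\qquad(a\le k\le l\le b). \tag{14}$$
Lipschitz continuity gives $|h_l-h_m|\le G^2t_{ml}$. This settles the case $t_{kl}<\theta$.

Otherwise let $k'\in[k,l)$ be the last index with $t_{k'l}\ge\theta$, so that $t_{k'l}<2\theta$. Consider the suffix averages $\bar h_j=t_{jl}^{-1}\sum_{m=j}^{l-1}\tau_mh_m$. By (13), $\bar h_j\le h_j+U$. For $k\le j<k'$ we have $\tau_j\le\theta\le t_{j+1,l}$, and hence
$$\bar h_{j+1}-\bar h_j=\frac{\tau_j}{t_{j+1,l}}(\bar h_j-h_j)\le2U\log\frac{t_{jl}}{t_{j+1,l}} .$$
Summing gives $\bar h_{k'}\le h_k+U+2U\log K$. Finally $h_l\le\bar h_{k'}+2\delta$ and $2\delta\le U$, which proves (14).

*Step 3: closing the estimate.* By (14), $h_k-h_m\le h_a-h_b+2LU$ for all $k,m\in[a,b]$. Insert this in (13), for a pair $k<l$ that attains $A$:
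$$\frac A4\le h_a-h_b+3LU=h_a-h_b+\frac A8+432L^3\delta .$$
Therefore
$$D\ge\frac A8+144L^3\delta\ge U>0. \tag{15}$$

*Step 4: the average subgradient.* Take $k=a$, $l=b$ and $t=t_{ab}$. Lemma 2 with the matrix–vector product, the identity $B_a=I$ and (15) give
$$\Big|P_a^{-1/2}\sum_m\tau_m\hat g_m\Big|=\Big|\sum_mB_m(z_{m+1}-z_m)\Big|\le(1+2\epsilon L)\sqrt{At}\le3\sqrt{Dt}.$$

Let $y_m=\sum_{j=a}^{m-1}\tau_j\zeta_j$ and $Y=\max_{a\le m\le b}|y_m|$. Expanding the square and applying (5),
$$|y_m|^2=2\sum_{j=a}^{m-1}\tau_j\langle\zeta_j,y_j\rangle+\sum_{j=a}^{m-1}\tau_j^2|\zeta_j|^2\le2\epsilon LY^2+\frac{2\delta t}\epsilon+4\delta t .$$
Thus $Y^2\le3\delta t/\epsilon\le Dt$, where we used (15) and $L\ge2$. Since $P_a\succeq I$, the two estimates combine to
$$\Big|\sum_{m=a}^{b-1}\tau_mg_m\Big|\le4\sqrt{|P_a|\,Dt}.$$
Write $\lambda_m-y=(\lambda_m-\lambda_a)+(\lambda_a-y)$. The last bound, (12) and $U\le D$ give (6). ∎

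### D. Proof of Proposition 2

It suffices to treat $\alpha=1$ and $G=4/\underline p$. For the general case, put $\Gamma=G\underline p/4$, replace $h(\lambda)$ by $\alpha\Gamma^2h(\lambda/(\alpha\Gamma))$, and multiply the errors by $\Gamma$.

The instance moves the difference of two prices back and forth in phase with $r_k$. The two edges share this motion unequally, so every cycle raises the mean of the sum of the prices.

*Step 1: the instance.* Let $\lambda_{(1)}=(\xi,z)\in\mathbb R\times\mathbb R^K$ and $\lambda_{(2)}=\xi'\in\mathbb R$. The remaining blocks are scalars. Write $z^j$ for the coordinates of $z$ and $\mathbf b_j$ for the standard basis of $\mathbb R^K$. Put
$$u=\xi-\xi',\qquad s=\xi+\xi',\qquad \mu=\frac1{8K},\qquad \nu=\frac1{2w},\qquad \eta=\frac1{4\sqrt w}.$$
Let $\psi_c$ be the Huber function that vanishes at $0$ and whose derivative at $y$ is $cy$ clipped to $[-1,1]$. For coefficients $|\beta_j|\le\eta$ chosen in Step 3, set
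$$h(\lambda)=\psi_\mu(s)+\psi_\nu(u)+\max\Big\{0,\ \max_{1\le j\le K}\big(|z^j|-\tfrac12+\beta_ju\big)\Big\}+\frac1M\sum_{i>2}\psi_1(\lambda_{(i)}).$$
This function is convex, piecewise linear-quadratic, 3-Lipschitz and radially unbounded. Its minimum is $h(0)=0$. By Remark 1 it is a dual gap.

Start at $\lambda_0=0$. The blocks with $i>2$ then never move. Let $e_{k+1}$ equal $\pm\mathbf b_{k+1}$ in the $z$ coordinates, with an independent fair sign, and let it vanish elsewhere. Assumption 2 holds with $G=4/\underline p$.

*Step 2: the dynamics are linear.* We show by induction that, for $k\le K$,
$$z_k\in\{0,\pm\mathbf b_1,\dots,\pm\mathbf b_K\},\qquad \nu|u_k|\le2\eta,\qquad |s_k|\le3\eta k. \tag{16}$$
Under (16), both Huber terms are in their quadratic range, and $|\beta_ju_k|\le2\eta^2/\nu=\frac14$. If $z_k=0$, the maximum is attained only by the constant $0$, and we set $\ell_k=0$. If $z_k=\pm\mathbf b_j$, it is attained only by term $j$, whose value is at least $\frac14$, and we set $\ell_k=\beta_j$.

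In both cases $h$ is differentiable at $\lambda_k$, and its gradient in $z$ equals $z_k$. An activation of edge 1 therefore replaces $z_k$ by $\pm\mathbf b_{k+1}$. With $m_k=\nu u_k+\ell_k$ and $v_i=v_{i,k+1}$,
$$\begin{aligned}u_{k+1}&=u_k-(v_1+v_2)m_k-(v_1-v_2)\mu s_k,\\ s_{k+1}&=s_k-(v_1-v_2)m_k-(v_1+v_2)\mu s_k,\\ \ell_{k+1}&=(1-v_1)\ell_k+v_1\beta_{k+1}.\end{aligned} \tag{17}$$
Since $2\nu\le1$, the number $\nu u_{k+1}$ is a convex combination of $\nu u_k$ and a number of modulus at most $|\ell_k|+\mu|s_k|\le2\eta$. Also $|s_{k+1}|\le|s_k|+|m_k|\le|s_k|+3\eta$. This proves (16).

*Step 3: steering the means.* Define $\sigma_k=\operatorname{sign}H_j$ on the first half of the block $2jw\le k<2(j+1)w$, and $\sigma_k=-\operatorname{sign}H_j$ on its second half. Let $\sigma_k=0$ after the last complete block. Finally, reset $\sigma_0=0$.

Put $\pi_k=p_{1,k}+p_{2,k}$ and $\chi=\underline p^2\eta/4$. Starting from $\bar u_0=\bar s_0=0$, define for $k<K$
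$$\begin{aligned}\bar u_{k+1}&=\bar u_k+\chi\sigma_k,\\ \bar s_{k+1}&=\bar s_k+\chi r_k\sigma_k-\pi_k(1-r_k^2)\mu\bar s_k,\\ \bar\ell_k&=-\chi\sigma_k/\pi_k-\nu\bar u_k-r_k\mu\bar s_k.\end{aligned} \tag{18}$$
Then $\bar\ell_0=0$, $|\bar u_k|\le(w+1)\chi$ and $|\bar s_k|\le k\chi$. It follows that $|\bar\ell_k|\le2\chi/\underline p$. Choose
$$\beta_{k+1}=\frac{\bar\ell_{k+1}-(1-p_{1,k})\bar\ell_k}{p_{1,k}}\quad(k\le K-2),\qquad \beta_K=0 .$$
These coefficients satisfy $|\beta_j|\le4\chi/\underline p^2=\eta$, as required.

The probabilities are deterministic. Hence the expectations of $u_k$, $s_k$ and $\ell_k$ obey (17) with $v_i$ replaced by $p_{i,k}$. Substitution shows that the sequences in (18) obey the same recursion, from the same initial values. So $\mathbb Es_K=\bar s_K$.

*Step 4: the final gap.* Let $S_k=\sum_{m<k}r_m\sigma_m$. Apart from the reset of $\sigma_0$, block $j$ contributes $|H_j|$ to this sum. Therefore $S_K\ge H-1$ and $|S_k|\le H+2w$. By (18),
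$$|\bar s_k-\chi S_k|\le2\mu K\max_m|\bar s_m|=\tfrac14\max_m|\bar s_m| .$$
Thus $\max_m|\bar s_m|\le\frac43\chi(H+2w)$, and
$$\bar s_K\ge\chi(H-1)-\tfrac13\chi(H+2w)\ge\tfrac13\chi(2H-5w).$$

Edge 1 has been activated by time $K$ with probability at least $\underline p$. By Step 2 and Jensen's inequality,
$$\mathbb Eh_K\ge\frac{\underline p}4+\frac\mu2\,\bar s_K^2 .$$
If $H\ge5w$, the second term is at least $\chi^2H^2/(144K)=\underline p^4H^2/(192^2\,wK)$. If $H<5w$, then $H^2/(wK)<13$, and the first term alone proves the claim. ∎

## REFERENCES

[1] Y. Lin, I. Shames and D. Nešić, "Asynchronous distributed optimization via dual decomposition and block coordinate subgradient methods," arXiv:2102.07953, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] I. Notarnicola, R. Carli and G. Notarstefano, "Distributed partitioned big-data optimization via asynchronous dual decomposition," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

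[4] T. Sun, R. Hannah and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[5] Y. Nesterov, "Subgradient methods for huge-scale optimization problems," *Math. Program.*, vol. 146, 2014.

[6] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optim.*, vol. 25, 2015.

[7] L. Zhao, D. Chen, D. Zhu and X. Li, "Randomized coordinate subgradient method for nonsmooth composite optimization," arXiv:2206.14981, 2022.

[8] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Anal.*, vol. 78, 2013.

[9] J. Duchi, E. Hazan and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[10] X. Chen, S. Liu, R. Sun and M. Hong, "On the convergence of a class of Adam-type algorithms for non-convex optimization," in *Proc. ICLR*, 2019.

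[11] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, 1998.

[12] S. Perkins and D. S. Leslie, "Asynchronous stochastic approximation with differential inclusions," *Stoch. Syst.*, vol. 2, 2012.

[13] S. Gratton and Ph. L. Toint, "Stochastic convergence of parallel asynchronous adaptive first-order methods," arXiv:2606.01787, 2026.

[14] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," in *Proc. ICLR*, 2018.

[15] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[16] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[17] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, 2009.

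[18] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. COLT*, 2019.

[19] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[20] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*. Springer, 1998.

[21] J. Warga, "Minimizing certain convex functions," *J. Soc. Indust. Appl. Math.*, vol. 11, 1963.
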